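# Stochastic optimization and structured statistical recovery: Optimal rates for nonconvex structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization of a strongly convex, possibly non-smooth, expected loss whose optimum is known to lie in a set $K$ that need not be convex. We give a one-pass algorithm that uses $K$ only through Euclidean projections, and that accepts other proximal denoisers in their place. For every star-shaped $K$, its error is bounded by the localized Gaussian width of $K$, with no condition-number factor. We also prove lower bounds on the parameter error. They determine the minimax rate for every compact set, in every dimension, up to logarithmic factors, and they apply to batch estimators too. For star-shaped sets, the projection algorithm is optimal up to constants once the sample size $T$ exceeds the dimension and the effective dimension exceeds a multiple of $\log T$. The resulting rate can be polynomially slower than the rate for estimation in Gaussian noise. Over $\ell_q$-balls with $q<2$ in high dimensions, the two agree exactly when $q\le 1$.

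## 1 Introduction

Stochastic gradient methods read each sample once, and after $T$ steps their squared error on a strongly convex problem in $d$ dimensions is of order $d/T$. Agarwal, Negahban and Wainwright [3] showed that for an $s$-sparse optimum, an annealed form of $\ell_1$-regularized dual averaging reduces this error to $(s\log d)/T$, the rate of sparse statistical estimation. They suggested that other structures should behave in the same way. Later work treated group sparsity and low rank, and shortened the initial phase for smooth losses [5, 12, 22]. These methods need a norm adapted to the structure, and their optimality is deduced from lower bounds for estimation.

For many structures no suitable norm is known. Total variation minimization can need $\sqrt{sd}$ Gaussian measurements to recover a signal with $s$ jumps [7], although one can project onto the set of such signals by dynamic programming. The usual way to exploit a nonconvex projection is projected gradient descent. For general sets, its guarantees require a nearly isotropic loss or a good initial point [4, 19]. For sets of sparse type, one can project onto a larger set, but this needs smoothness and costs powers of the condition number [11, 26].

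Two questions follow. Is the ability to project onto a structure enough to optimize at the best possible rate? And is that rate always the rate of estimation in Gaussian noise? This paper gives a positive answer to the first question in a broad range of cases, and a negative answer to the second. Both answers come from one principle. At effective noise level $\varepsilon$, a set $S$ of candidate optima can be narrowed down when

$$\varepsilon\cdot(\text{Gaussian width of }S)\ \ll\ (\text{diameter of }S)^2,$$

and cannot be narrowed down when the reverse inequality holds. When $d>T$, the width must be truncated. Fine-scale complexity that is harmless for estimation can therefore hide the optimum at a much coarser scale. For $K=[-1,1]\times[-1/T,1/T]^T$, the squared error of estimation is of order $1/T$, while that of optimization is of order $1/\sqrt T$.

Our algorithm combines dual averaging [17] with the perturbed leader method [13], in its smoothed and sampled forms [1, 10]. As in [3], the regularization is reduced over time. The analysis uses the symmetrization argument of Rakhlin, Shamir and Sridharan [21], an offset complexity of the kind studied in [8, 14], and van Handel's comparison theorem [24]. The new step is that the curvature gained in each iteration pays for the next increase in the perturbation, at a cost that depends only on the local geometry of $K$. Earlier lower bounds for stochastic optimization concern the objective value, either over convex domains [2, 15] or for linear losses [27]. Ours concern the location of the optimum within an arbitrary set.

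## 2 Problem set-up and algorithm description

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $\theta^*$ minimize the expected loss $f(\theta)=\mathbb E[\mathcal L(\theta;Z)]$ over $\Omega$. A query at $\theta\in\Omega$ returns a stochastic subgradient $g(\theta)$ with mean $\bar g(\theta)$, independent of the past given $\theta$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $\xi\sim N(0,I_d)$. The letters $c,C$ denote positive universal constants. The Gaussian width of a set is $w(S)=\mathbb E\sup_{u\in S}\langle\xi,u\rangle$, with $w(\emptyset)=0$.

### 2.1 Algorithm description

Structure is encoded by penalties $P_\tau:\Omega\to[0,\infty]$, indexed by a noise level $\tau>0$. They need not be convex. The algorithm uses them only through the *denoiser*

$$\Pi_\tau(z)\in\arg\min_{u\in\Omega}\{\|z-u\|^2+P_\tau(u)\},$$

with ties broken measurably.

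Let $\gamma$, $G$ and $c_0$ be the constants of Section 2.2. Put $\nu=c_0G/\gamma$ and

$$a_t=t+1,\qquad A_t=\sum_{i=0}^t a_i,\qquad b_t=\nu a_t^{3/2},\qquad \lambda_t^2=\frac{648\,\nu^2}{t+2}.$$

**Algorithm 1 (Denoised dual averaging).** Choose $\theta^0\in\Omega$ and set $z^0=\theta^0$. For $t=0,\dots,T-1$:

1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{m_t}$, and set
$$\theta^{t+1}=\frac1{m_t}\sum_{j=1}^{m_t}\Pi_{\lambda_t}\Big(z^t+\frac{b_t}{A_t}\,\xi_j\Big).$$
2. Query $g^{t+1}=g(\theta^{t+1})$, and set
$$z^{t+1}=z^t+\frac{2}{t+3}\Big(\theta^{t+1}-\frac{g^{t+1}}\gamma-z^t\Big).$$

Return $\widehat\theta_T=(A_T-1)^{-1}\sum_{t=1}^Ta_t\theta^t$.

The algorithm stores a constant number of vectors, has no epochs, and does not need to know $T$.

### 2.2 Conditions

**Assumption 1 (Strong convexity).** For all $\theta,u\in\Omega$,
$$f(u)\ge f(\theta)+\langle\bar g(\theta),u-\theta\rangle+\tfrac\gamma2\|u-\theta\|^2.$$

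**Assumption 2 (Sub-Gaussian gradients).** For all $\theta\in\Omega$ and all unit vectors $v$,
$$\mathbb E\exp\big(\langle g(\theta),v\rangle^2/G^2\big)\le2.$$

Assumption 2 allows $\|g(\theta)\|$ to be of order $G\sqrt d$. It implies $\|\bar g\|\le G$. Hence $f$ is $G$-Lipschitz and $\operatorname{diam}\Omega\le2G/\gamma$. Strong convexity also gives

$$\tfrac\gamma2\|\theta-\theta^*\|^2\le f(\theta)-f(\theta^*).\tag{1}$$

The effective noise level after $T$ queries is

$$\varepsilon:=\frac G{\gamma\sqrt T}.$$

The universal constant $c_0\ge1$ comes from the following result [24, Theorem 1.1]. If $X$ is centered and $\mathbb P(|\langle X,v\rangle|>y)\le2e^{-y^2/2}$ for all unit $v$ and all $y\ge0$, then

$$\mathbb EF(X)\le\mathbb EF(c_0\xi)\quad\text{for every convex }F:\mathbb R^d\to\mathbb R.\tag{2}$$

**Assumption 3 (Penalty).** Each $P_\tau$ is lower semicontinuous and finite somewhere. For each $u$, the map $\tau^2\mapsto P_\tau(u)$ is concave or identically infinite.

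Since $P_\tau\ge0$, concavity implies $P_{\tau'}\le\max\{1,\tau'^2/\tau^2\}P_\tau$.

The *effective dimension* $k(\tau)$ is the smallest $k\ge0$ such that

$$\mathbb E\max_{u\in\Omega}\big\{2\tau'\langle\xi,u-x\rangle-\|u-x\|^2-P_{\tau'}(u)\big\}\le k\,\tau'^2\quad\text{for all }x\in\Omega,\ \tau'\ge\tau.\tag{3}$$

It is never larger than $d$.

### 2.3 Some illustrative examples

**Example 1 (Lipschitz losses).** Let the loss be $\phi(\langle x,\theta\rangle,y)$, where $\phi$ is convex and 1-Lipschitz in its first argument. Then $|\langle g,v\rangle|\le|\langle x,v\rangle|$, so Assumption 2 holds for sub-Gaussian covariates. This includes the logistic, hinge, Huber and quantile losses. Suppose the covariates are $N(0,\Sigma)$ with $\Sigma\preceq I$, and $\Omega$ is the unit ball. Then the logistic loss satisfies Assumption 1 with $\gamma$ of the order of the smallest eigenvalue of $\Sigma$.

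**Example 2 (The sequence model).** Take $f(\theta)=\frac\gamma2\|\theta-\theta^*\|^2$, with gradient noise $N(0,G^2I/16)$. Making $T$ queries is then equivalent to observing $\theta^*+\varepsilon\xi/4$. Thus estimation in Gaussian noise is a special case of our problem.

**Example 3 (Projections).** For a compact set $K\subset\Omega$, let $P_\tau$ be zero on $K$ and infinite elsewhere. The denoiser is the Euclidean projection onto $K$.

**Example 4 (Posterior means).** Given a prior $\pi$ on $\Omega$, let

$$P_\tau(u)=\min\big\{\mathbb E_{U\sim\rho}\|U-u\|^2+2\tau^2\,\mathrm{KL}(\rho\|\pi):\ \rho\text{ has mean }u\big\}.$$

By the Gibbs variational formula, $\Pi_\tau(z)$ is the posterior mean of $U\sim\pi$ given $U+\tau\xi=z$; see [9] for representations of this kind. The same formula shows that the maximum in (3), at level $\tau$, equals

$$2\tau^2\log\int\exp\Big(\frac{\langle\xi,u-x\rangle}\tau-\frac{\|u-x\|^2}{2\tau^2}\Big)\,d\pi(u).$$

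By Jensen's inequality, $k(\tau)=0$.

## 3 Main results and their consequences

We begin with an upper bound for general denoisers. We then state two lower bounds, and combine these results to obtain minimax rates.

### 3.1 An oracle inequality for general denoisers

#### 3.1.1 Main theorem and some remarks

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with $m_t\ge t+1$. Then for every $T\ge1$ and every $u\in\Omega$,*

$$\mathbb Ef(\widehat\theta_T)\le f(u)+C\gamma\big\{P_\varepsilon(u)+(k(\varepsilon)+1)\,\varepsilon^2\big\}.\tag{4}$$

*If $\bar g$ is $\Gamma$-Lipschitz, the same bound holds with $m_t\ge16\Gamma/\gamma$.*

The algorithm makes $O(T^2)$ denoiser calls in general, and $O(T\Gamma/\gamma)$ calls for smooth losses. So the condition number affects only the running time. By comparison, projected gradient descent with step size $1/\Gamma$ can stall at the wrong point of a two-point set once $\Gamma/\gamma>2$.

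The gradient condition in [3] controls only the $\ell_\infty$-norm. A condition of that type suffices here if $\Omega$ is a box, the penalty is a sum over coordinates, and the average in step 1 is replaced by its expectation. The proof then applies (2) one coordinate at a time, so Assumption 2 is needed only for coordinate vectors $v$. The bound (4) acquires the extra term $C\gamma\|u-\theta^0\|^2/T^2$.

For Example 4, the theorem gives a bound of exponential-weights type (compare [23]), using only the posterior mean under Gaussian noise.

#### 3.1.2 Some illustrative corollaries

Define the *critical diameter* of a compact set $K$ by

$$\delta(\tau)=\sup\big\{\operatorname{diam}S:\ S\subset K\text{ compact},\ \tau\,w(S)\ge(\operatorname{diam}S)^2\big\}.\tag{5}$$

The set $K$ is *star-shaped* if it has a center $o$ such that the segment from $o$ to any point of $K$ lies in $K$. Convex sets, $\ell_q$-balls and truncated cones all have this property.

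**Corollary 1.** *Let $K\subset\Omega$ be compact and star-shaped, and suppose $\theta^*\in K$. Then Algorithm 1, with the projection onto $K$, satisfies*
$$\mathbb E\|\widehat\theta_T-\theta^*\|^2\le C\delta(\varepsilon)^2.$$

One more projection gives an estimate in $K$ and at most doubles the error. A penalty lets the algorithm adapt to an unknown structure.

**Corollary 2.** *Let $K_1,\dots,K_J\subset\Omega$ be compact. Suppose that $w(K_j\cap B(x,r))\le r\sqrt{k_j}$ for all $x$ and $r$, where $k_j\ge1$ and $\sum_je^{-k_j}\le1$. Take $P_\tau(u)=C_1\tau^2\min\{k_j:u\in K_j\}$, with $C_1$ a large universal constant. Then*

$$\mathbb Ef(\widehat\theta_T)\le\min_j\Big\{\min_{K_j}f+\frac{CG^2k_j}{\gamma T}\Big\}.$$

*In particular, if $\theta^*\in K_j$, then $\mathbb E\|\widehat\theta_T-\theta^*\|^2\le Ck_j\varepsilon^2$.*

This denoiser is computed from one projection onto each $K_j$. When $K_j$ is a cone intersected with the unit ball, one projects onto the cone and rescales. For a union of $N$ subspaces of dimension $s$, the width condition holds with $k_j=C(s+\log N)$. The table lists some standard cases.

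| Structure | Order of $k_j$ | Projection |
|---|---|---|
| $s$ nonzero entries | $s\log(ed/s)$ | sorting |
| $d_1\times d_2$ matrix of rank $s$ | $s(d_1+d_2)$ | singular value decomposition |
| $s$ constant pieces | $s\log(ed/s)$ | dynamic programming |
| support a rooted $s$-node subtree of a binary tree | $s$ | dynamic programming |

Each rate is attained in polynomial time, without smoothness of the loss and without knowledge of $s$.

### 3.2 Lower bounds

In Sections 3.2 and 3.3 we assume $\operatorname{diam}\Omega\le G/(8\gamma)$. This is within a constant factor of the largest diameter that Assumptions 1 and 2 allow. An *instance* is a function and an oracle that satisfy those two assumptions.

For compact $S$, let $H_S(r)$ be the logarithm of the largest number of points of $S$ that lie in a common ball $B(x,r)$ with $x\in S$ and have pairwise distances greater than $r/2$. Define the *truncated width*

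$$w_T(S)=\sup_{r>0}\ r\sqrt{H_S(r)\wedge T}.$$

If $S$ has diameter $R$, then $H_S(r)=0$ for $r\ge2R$. Two points at distance $R$ show that $w_T(S)\ge0.8R$.

**Theorem 2.** *Let $S\subset\Omega$ be compact with diameter $R>0$. Suppose that one of the following holds:*

*(a) $d\le T$, $\ \varepsilon\,w(S)\ge8000R^2$, and $w(S)\ge8R\sqrt{2\log(100T)}$;*

*(b) $\varepsilon\,w_T(S)\ge256R^2$.*

*Then for every algorithm that makes $T$ queries, there is an instance with $\theta^*\in S$ such that*

$$\mathbb P\big(\|\widehat\theta-\theta^*\|\ge R/4\big)\ge1/5.$$

*In case (b), the same is true for every estimator that knows the loss $\mathcal L$ and observes the full sample $Z_1,\dots,Z_T$.*

Under either condition, the data improve only by a constant factor on returning an arbitrary point of $S$. In all our hard instances $\theta^*$ minimizes $f$ over the whole of $\mathbb R^d$, so the difficulty does not come from the constraint $\Omega$.

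### 3.3 Minimax rates

Fix a compact set $K\subset\Omega$ of diameter $D>0$, and consider all instances with $\theta^*\in K$. Let $\mathfrak M_T$ be the minimax value of $\mathbb E\|\widehat\theta-\theta^*\|^2$ over algorithms with $T$ queries. Let $\mathfrak r_T$ be the infimum of the errors that can be guaranteed with probability $0.9$.

Define $\delta_T$ by (5), with $w_T$ in place of $w$. Write $H=H_K$ and

$$r_*=\sup\{r:\ \varepsilon^2H(r)\ge r^2\}.$$

For star-shaped $K$, the minimax risk in the sequence model is of order $r_*^2$ [18, 20].

**Theorem 3.**

*(a) For every compact $K$,*
$$\tfrac14\,\delta_T(\varepsilon/256)\ \le\ \mathfrak r_T\ \le\ \delta_T\big(C\varepsilon\log^{5/2}(2T)\big).$$

*(b) If $K$ is star-shaped, then*
$$c\min\Big\{D^2,\ \varepsilon\sup_{r\le r_*}r\sqrt{H(r)\wedge T}\Big\}\ \le\ \mathfrak M_T\ \le\ C\min\Big\{D^2,\ \varepsilon\int_0^{r_*}\sqrt{H(r)\wedge T}\,dr\Big\}.$$
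*The two sides differ by a factor of at most $C\log(2T)$.*

*(c) If $K$ is star-shaped, $d\le T$, and $\delta(\varepsilon)\ge C\varepsilon\sqrt{\log(2T)}$, then $\mathfrak M_T\asymp\delta(\varepsilon)^2$. This rate is attained by Algorithm 1 with the projection onto $K$.*

The lower bounds in (a) and (b) hold for batch estimators, while the upper bounds use a single pass. So for every structure, storing the sample gains at most the logarithmic factors displayed. The upper bounds in (a) and (b) project onto nets of $K$, and we make no claim about their running time.

If $K$ is star-shaped and $\varepsilon\int_0^{r_*}\sqrt{H(r)}\,dr\le Cr_*^2$, then Dudley's bound gives $\delta(\varepsilon)\le C r_*$. In that case optimization and estimation have the same rate, and projection onto $K$ attains it in every dimension. The next corollary shows where this agreement ends.

**Corollary 3.** *Let $\gamma=1$ and $G=32$.*

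*(a) Let $K=\{\theta:\sum_j|\theta_j|^q\le1\}$ with $0<q<2$, and let $\Omega$ be the unit ball. If $T\ge2$ and $\log d\le T\le\sqrt d$, then, up to constants depending on $q$,*
$$r_*^2\asymp\Big(\frac{\log d}T\Big)^{1-q/2},\qquad\mathfrak M_T\asymp\Big(\frac{\log d}T\Big)^{(1-q/2)/\max\{1,q\}}.$$

*(b) Let $K=\Omega=[-1,1]\times[-1/T,1/T]^T$. The risk in the sequence model is $O(1/T)$, while $\mathfrak M_T\asymp T^{-1/2}$.*

Thus the range $q\le1$ treated in [3] is exactly the range in which optimization matches estimation. For $q>1$, the exponent is the one Birgé and Massart [6] obtained for minimum contrast estimators over large classes. Here no estimator can improve on it.

Part (b) explains why the approximation term in [3] involves the $\ell_1$-norm of the tail of $\theta^*$. Every point of this $K$ is within squared distance $1/T$ of a known coordinate axis. A bound of order $(s\log d)/T$ plus the squared $\ell_2$-norm of the tail is therefore impossible.

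## 4 Proofs of main results

Theorem 1 follows from a bound on the change of a potential in one step. The other upper bounds combine it with the geometric lemmas of Section 4.2, which are proved in the appendix. The lower bounds are proved separately.

### 4.1 Proof of Theorem 1

#### 4.1.1 Set-up

Put $g^0=0$, $b_{-1}=0$ and $\tau_t=18\nu/\sqrt{a_t}$, so that $A_t\lambda_t^2=\sum_{i\le t}a_i\tau_i^2$. With $L_{-1}=0$, define the following functions on $\Omega$:

$$\ell_t(u)=\tfrac2\gamma\langle g^t,u-\theta^t\rangle+\|u-\theta^t\|^2,\qquad L_t=\sum_{i=0}^ta_i\ell_i+A_tP_{\lambda_t},$$

$$L_t^\circ(u)=L_{t-1}(u)+\tfrac{2a_t}\gamma\langle g^t,u-\theta^t\rangle,\qquad Q_t(u)=a_t\big(\|u-\theta^t\|^2+P_{\tau_t}(u)\big).$$

Concavity gives $A_tP_{\lambda_t}\ge A_{t-1}P_{\lambda_{t-1}}+a_tP_{\tau_t}$ for $t\ge1$, and $\lambda_0=\tau_0$. Hence

$$L_t\ge L_t^\circ+Q_t\qquad(t\ge0).\tag{6}$$

For a function $L$ on $\Omega$, let

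$$M(L,b)=\mathbb E_\xi\max_{u\in\Omega}\{2b\langle\xi,u\rangle-L(u)\}.$$

This is convex and even in $b$, hence nondecreasing for $b\ge0$.

The update rule gives $z^t=A_t^{-1}\sum_{i\le t}a_i(\theta^i-g^i/\gamma)$. Therefore $\sum_{i\le t}a_i\ell_i(u)$ equals $A_t\|u-z^t\|^2$ up to a constant, and the maximum in $M(L_t,b_t)$ is attained at

$$U_t=\Pi_{\lambda_t}(z^t+b_t\xi/A_t).$$

Let $\bar u_t=\mathbb E_\xi U_t$ and $V_t=\mathbb E_\xi\|U_t-\bar u_t\|^2$. Write $\mathbb E_t$ for expectation given the history up to and including $g^t$. Then

$$\mathbb E_t\theta^{t+1}=\bar u_t,\qquad\mathbb E_t\|\theta^{t+1}-\bar u_t\|^2=V_t/m_t.$$

Our potential is $\Psi_t=M(L_t^\circ,b_{t-1})$. It satisfies $\Psi_0=0$.

#### 4.1.2 Progress within a single step

**Proposition 1.** *For every $t\ge0$,*
$$\mathbb E_t\Psi_{t+1}\le\Psi_t+324\,\nu^2k(\tau_t)+16G^2/\gamma^2.$$

*Proof.* Put $b_t^+=(b_t^2+4a_{t+1}^2\nu^2)^{1/2}$ and $\kappa=a_t\tau_t^2k(\tau_t)=324\nu^2k(\tau_t)$.

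*Step 1: a gradient costs no more than a larger perturbation.* Let

$$F(y)=\mathbb E_\xi\max_u\{2\langle b_t\xi+y,u\rangle-L_t(u)\}.$$

This function is convex, and $2\bar u_t$ is a subgradient at $0$. So $F_0(y)=F(y)-F(0)-2\langle y,\bar u_t\rangle$ is convex, nonnegative, and zero at the origin. It follows that $F_0(y)\le\frac12F_0(2y)\le\frac12[F_0(2y)+F_0(-2y)]$. Equivalently,

$$F(y)-2\langle y,\bar u_t\rangle\le\tfrac12\,[F(2y)+F(-2y)].$$

Take $y=-a_{t+1}g^{t+1}/\gamma$, so that $\Psi_{t+1}=F(y)-2\langle y,\theta^{t+1}\rangle$. Given $\theta^{t+1}$, the vector $g^{t+1}/G$ multiplied by an independent random sign satisfies the hypothesis of (2). The right side of the last display therefore has mean at most $\mathbb EF(2a_{t+1}\nu\xi)=M(L_t,b_t^+)$. Thus

$$\mathbb E_t\Psi_{t+1}\le M(L_t,b_t^+)+\frac{2a_{t+1}}\gamma\,\mathbb E_t\langle\bar g(\theta^{t+1}),\theta^{t+1}-\bar u_t\rangle.\tag{7}$$

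*Step 2: curvature pays for the larger perturbation.* Let $0<\beta\le1$ and $0\le b-b_{t-1}\le\beta a_t\tau_t$. The maximum of a sum is at most the sum of the maxima, so

$$M(L_t^\circ+\beta Q_t,\,b)\le\Psi_t+M(\beta Q_t,\,\beta a_t\tau_t)\le\Psi_t+\beta\kappa.\tag{8}$$

The second inequality is (3) with $x=\theta^t$, together with $\mathbb E_\xi\langle\xi,\theta^t\rangle=0$.

We have $b_t-b_{t-1}\le\frac32\nu\sqrt{a_t}$. Since $a_{t+1}\le2a_t$, we also have $b_t^+-b_t\le2a_{t+1}^2\nu^2/b_t\le8\nu\sqrt{a_t}$. As $a_t\tau_t=18\nu\sqrt{a_t}$, inequalities (6) and (8) with $\beta=1$ give

$$M(L_t,\,2b_t^+-b_t)\le\Psi_t+\kappa.$$

Next, evaluate $M(L_t,b_t)$ at its maximizer $U_t$, and use (6) and (8) with $\beta=\frac12$. Since $\mathbb E_\xi Q_t(U_t)\ge a_tV_t$,

$$M(L_t,b_t)\le M\big(L_t^\circ+\tfrac12Q_t,\,b_t\big)-\tfrac12\mathbb E_\xi Q_t(U_t)\le\Psi_t+\kappa-\tfrac12a_tV_t.$$

Averaging these two bounds and using convexity in $b$, we obtain

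$$M(L_t,b_t^+)\le\Psi_t+\kappa-\tfrac14a_tV_t.\tag{9}$$

*Step 3: sampling error.* If $m_t\ge a_t$, the last term of (7) is at most

$$\frac{4a_tG}\gamma\sqrt{\frac{V_t}{m_t}}\le\frac{a_tV_t}4+\frac{16G^2}{\gamma^2}.$$

If $\bar g$ is $\Gamma$-Lipschitz, subtract $\bar g(\bar u_t)$ inside the inner product, which leaves its mean unchanged. The term is then at most $4a_t\Gamma V_t/(\gamma m_t)\le a_tV_t/4$. In either case, (7) and (9) give the claim. ∎

#### 4.1.3 Completing the proof

For $t<T$ we have $\tau_t\ge\varepsilon$. Summing Proposition 1 therefore gives

$$\mathbb E\Psi_T\le CT(k(\varepsilon)+1)\,G^2/\gamma^2.$$

Fix $u$ with finite penalty. Then $\Psi_T\ge-L_T^\circ(u)\ge-L_T(u)$. By Assumption 1, $-\mathbb E\ell_t(u)\ge\frac2\gamma\mathbb E[f(\theta^t)-f(u)]$ for $t\ge1$. Jensen's inequality now yields

$$\frac{2(A_T-1)}\gamma\big(\mathbb Ef(\widehat\theta_T)-f(u)\big)\le\|u-\theta^0\|^2+A_TP_{\lambda_T}(u)+CT(k(\varepsilon)+1)\frac{G^2}{\gamma^2}.$$

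Finally, $A_T-1\ge\frac23A_T\ge T^2/3$, $\ \|u-\theta^0\|\le2G/\gamma$, and $P_{\lambda_T}\le CP_\varepsilon$. This proves (4). ∎

### 4.2 Three geometric lemmas

**Lemma 1.** *Let $S$ be compact, and suppose that $w(S\cap B(x,r))\le\alpha+\beta r$ for all $r>0$, where $\alpha,\beta\ge0$. For all $\tau,y>0$, with probability at least $1-e^{-y}$,*
$$\max_{u\in S}\{2\tau\langle\xi,u-x\rangle-\|u-x\|^2\}\le2\tau\alpha+C\tau^2(\beta^2+1+y).$$

If the hypothesis holds for all $x$, integrating over $y$ shows that the projection onto $S$ satisfies

$$k(\tau)\le2\alpha/\tau+C(\beta^2+1).\tag{10}$$

An *$\eta$-net* of $S$ will mean a maximal subset with pairwise distances greater than $\eta$. Every point of $S$ is within $\eta$ of such a net.

**Lemma 2.** *Let $N$ be an $\eta$-net of a compact set $S$, and put $r_i=2^i\eta$. For all $x$ and $r$,*
$$w(N\cap B(x,r))\le3\sum_{i\ge0:\ r_i<4r}r_i\sqrt{H_S(r_i)}.$$

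**Lemma 3.** *Let $K$ be compact and star-shaped with diameter $D$, and let $S\subset K$ be compact and nonempty.*

*(i) For $0<a\le1$, the set $K$ contains a translate of $aS$. In particular, $H_K$ is nonincreasing.*

*(ii) For each $R\in[\operatorname{diam}S,D]$, there is a compact set $S'$ with $S\subset S'\subset K$ and $\operatorname{diam}S'=R$.*

### 4.3 Proofs of Corollaries 1 and 2

For Corollary 1, write $\delta=\delta(\varepsilon)$ and $D=\operatorname{diam}K$. If $\delta=D$, the claim holds because $\widehat\theta_T$ lies in the convex hull of $K$. Otherwise, fix $r_0\in(\delta,D]$.

By Lemma 3(ii) and the definition of $\delta$, every subset of $K$ of diameter at most $r_0$ has width at most $r_0^2/\varepsilon$. By Lemma 3(i), every subset of diameter $R>r_0$ then has width at most $Rr_0/\varepsilon$. Letting $r_0\downarrow\delta$ gives

$$w(K\cap B(x,r))\le(\delta^2+2r\delta)/\varepsilon.$$

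By (10), $k(\varepsilon)\le C(1+\delta^2/\varepsilon^2)$.

The set $K$ also contains two points at distance $r_0$, and such a pair has width $r_0/\sqrt{2\pi}$. This forces $r_0\ge\varepsilon/\sqrt{2\pi}$, and so $\varepsilon\le\sqrt{2\pi}\,\delta$. Now apply (4) with $u=\theta^*$, followed by (1). ∎

For Corollary 2, apply Lemma 1 to each $K_j$, with $\alpha=0$, $\beta=\sqrt{k_j}$, and $y+k_j$ in place of $y$. Take a union bound over $j$. For large $C_1$, the maximum in (3) is at most $C\tau'^2(1+y)$ with probability at least $1-e^{-y}$. Hence $k(\varepsilon)\le C$, and Theorem 1 applies. ∎

### 4.4 Proof of Theorem 2

All our oracles add $N(0,\sigma^2I)$ noise, with $\sigma=G/4$, to a subgradient of norm at most $G/2$. They satisfy Assumption 2, since the expectation there is at most $(7/8)^{-1/2}e^{2/7}<2$.

Fix $p_1,p_2\in S$ at distance $R$. Every point is at distance at least $R/2$ from one of them.

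#### 4.4.1 Proof of part (a)

We construct two functions with distant minimizers that differ only on a cone the algorithm is unlikely to query. The device of hiding part of a function behind a maximum goes back to Nemirovski [16].

*Construction.* Let $\beta=10^{-3}G/\sqrt T$, let $\mu\sim N(0,\beta^2I)$, and put $\Delta=\beta w(S)$. By hypothesis, $\Delta\ge8\gamma R^2$.

Let $u_\mu$ maximize $\langle\mu,\cdot\rangle$ over $S$. Choose $p\in\{p_1,p_2\}$ so that $\|u_\mu-p\|\ge R/2$ with probability at least $1/2$. Define

$$\phi(z)=\max_{u\in S}\langle z,u-p\rangle,\qquad W=\{z:\ \|z\|\le G/8,\ \phi(z)\le\Delta/2\}.$$

The function $\phi$ is convex, nonnegative and $R$-Lipschitz, and $\mathbb E\phi(\xi)=w(S)$. The set $W$ is convex and does not depend on $\mu$. It contains the ball of radius $\Delta/(2R)$ about the origin, because $\Delta/R\le\beta\sqrt d\le10^{-3}G$.

Let $n(v)$ be a fixed measurable maximizer of $\langle\cdot,v\rangle$ over $W$. Then $\psi(v)=\langle n(v)-\mu,v\rangle$ is convex. For $e\in\{0,\ u_\mu-p\}$, set

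$$f_e(p+v)=\max\{\psi(v),\,-\gamma\langle e,v\rangle\}+\tfrac\gamma2\|v\|^2.$$

The oracle has mean $n(v)-\mu+\gamma v$ when $\psi(v)\ge-\gamma\langle e,v\rangle$, and mean $\gamma(v-e)$ otherwise.

Call $\mu$ *good* if $\|\mu\|\le G/4$, $\ \phi(\mu)\ge3\Delta/4$, and $\|u_\mu-p\|\ge R/2$. The first condition fails with probability at most $16\cdot10^{-6}$, by Markov's inequality and $d\le T$. The second fails with probability at most $\exp(-w(S)^2/(32R^2))\le10^{-8}$, by Gaussian concentration.

For good $\mu$, both functions define valid instances. We claim that $f_e$ is minimized at $p+e$. Indeed,

$$f_e(p+v)\ge\tfrac\gamma2\|v\|^2-\gamma\langle e,v\rangle\ge-\tfrac\gamma2\|e\|^2,$$

with equality at $v=e$ provided that $\psi(e)\le-\gamma\|e\|^2$. This is trivial for $e=0$. For $e=u_\mu-p$, it holds because

$$\psi(e)\le\Delta/2-\phi(\mu)\le-\Delta/4\le-\gamma R^2.$$

*A reference run.* Run the algorithm against the oracle that answers every query $p+v_t$ with

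$$n(v_t)+\gamma v_t-Y_t,\qquad Y_t=\mu+\sigma\xi_t,$$

where the $\xi_t$ are independent standard Gaussian vectors. Let $\mu_t=\mathbb E[\mu\mid Y_1,\dots,Y_t]$. This is a martingale, and $\mu_T\sim N(0,\beta_T^2I)$ with

$$\beta_T^2=\frac{T\beta^4}{T\beta^2+\sigma^2}\le(0.004\,\beta)^2.$$

Doob's inequality, applied to the submartingales $\phi(\mu_t)$ and $\|\mu_t\|^2$, gives

$$\mathbb P\big(\max_t\phi(\mu_t)>\Delta/4\big)\le0.016,\qquad\mathbb P\big(\max_t\|\mu_t\|>G/16\big)\le0.001.$$

Outside these events, $2\mu_t\in W$ for all $t$. By convexity, $W$ then contains $B(\mu_t,\Delta/(4R))$.

The query $v_t$ depends only on $Y_1,\dots,Y_{t-1}$ and the algorithm's own randomness. The vector $\mu-\mu_{t-1}$ is independent of these, and is centered Gaussian with covariance at most $\beta^2I$. So with probability at least $0.99$, for all $t\le T$,

$$\langle\mu-\mu_{t-1},v_t\rangle\le\beta\sqrt{2\log(100T)}\,\|v_t\|\le\frac\Delta{8R}\|v_t\|.$$

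When all of these bounds hold, every query satisfies

$$\psi(v_t)\ge\frac\Delta{4R}\|v_t\|-\langle\mu-\mu_{t-1},v_t\rangle\ge\frac\Delta{8R}\|v_t\|\ge\gamma R\|v_t\|\ge-\gamma\langle e,v_t\rangle.$$

*Conclusion.* Couple the runs on the two instances to the reference run by using the same noise and the same internal randomness. With probability at least $0.47$, the vector $\mu$ is good and all three runs coincide. The common output is then at distance at least $R/4$ from $p$ or from $u_\mu$. Averaging over $\mu$ and $e$ shows that some valid instance has failure probability at least $0.47/2>1/5$. ∎

#### 4.4.2 Proof of part (b)

Choose $r$ such that $h=H_S(r)\wedge T$ satisfies $r\sqrt h\ge w_T(S)/2$. Then $r<2R$ and

$$\varepsilon r\sqrt h\ge128R^2.\tag{11}$$

*Case 1: $h\le16$.* Here (11) gives $R\le\varepsilon/16$. Take $\mathcal L(\theta;Z)=\frac\gamma2\|\theta\|^2-\langle Z,\theta\rangle$ with $Z\sim N(\gamma p_i,\sigma^2I)$, so that the minimizer is $p_i$. By Pinsker's inequality, the two laws of the sample are within total variation distance $2R/\varepsilon\le1/8$. The claim follows.

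*Case 2: $h>16$.* Take at least $e^h$ points $v_j\in S\cap B(x,r)$ with pairwise distances greater than $r/2$. Choose $p\in\{p_1,p_2\}$ so that at least half of them satisfy $\|v_j-p\|\ge R/2$, and discard the others.

Let $n$ be a unit vector with $p-x\in\mathbb Rn$, and let $y_j$ be the projection of $v_j-x$ onto $n^\perp$. By pigeonholing, at the cost of a further factor $8\cdot16$, we may assume that the numbers $\langle v_j-x,n\rangle$ lie in one interval of length $r/4$, and the numbers $\|y_j\|^2$ lie in one interval of length $r^2/16$. The number $N$ of remaining points is at least $e^h/256\ge e^{h/2}$.

For $i\ne j$ we have $\|y_i-y_j\|^2\ge3r^2/16$, and therefore

$$\langle y_j-y_i,\,v_j-p\rangle=\langle y_j-y_i,\,y_j\rangle=\tfrac12\big(\|y_j-y_i\|^2+\|y_j\|^2-\|y_i\|^2\big)\ge\frac{r^2}{16}.\tag{12}$$

Put $\beta=G\sqrt{h/T}/(8r)$ and $\mu_j=\beta y_j$. Then $\|\mu_j\|\le G/8$, and (11) gives $\beta r^2/16\ge\gamma R^2$.

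We now label the points so that the label cannot be learned, by a random coding argument in the spirit of [25]. Let $\mathbb P_j$ be the law of $T$ independent draws from $N(\mu_j,\sigma^2I)$, and let $\mathbb P_0$ be the corresponding law with mean zero. The densities $\rho_j=d\mathbb P_j/d\mathbb P_0$ satisfy

$$\mathbb E_0\rho_j^2=\exp(T\|\mu_j\|^2/\sigma^2)\le e^{h/4}.$$

Averaging over independent random signs shows that there are $\chi_j\in\{\pm1\}$ with

$$\mathbb E_0\Big(\frac1N\sum_j\chi_j\rho_j\Big)^2\le\frac{e^{h/4}}N\le\frac14.$$

By the Cauchy–Schwarz inequality, every test $\widehat\chi\in\{\pm1\}$ has $N^{-1}\sum_j\chi_j\mathbb E_j\widehat\chi\le1/2$. Hence

$$\max_j\mathbb P_j(\widehat\chi\ne\chi_j)\ge1/4.\tag{13}$$

It remains to build a loss whose minimizer reveals the label. Set $e_j=v_j-p$ if $\chi_j=1$, and $e_j=0$ otherwise. Define

$$\mathcal L(p+v;Z)=\tfrac\gamma2\|v\|^2+\max_i\langle\mu_i-\gamma e_i,v\rangle-\langle Z,v\rangle.$$

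For $Z\sim N(\mu_j,\sigma^2I)$, the expected loss is $\gamma$-strongly convex. Its subgradients $\gamma(v-e_i)+\mu_i-\mu_j$ have norm at most $G/2$ on $\Omega$, so this is a valid instance.

The expected loss is at least $\frac\gamma2\|v\|^2-\gamma\langle e_j,v\rangle$, with equality wherever the index $j$ attains the maximum. It does so at $v=e_j$. This is trivial if $e_j=0$. Otherwise, (12) gives, for $i\ne j$,

$$\langle\mu_j-\mu_i,e_j\rangle\ge\beta r^2/16\ge\gamma R^2\ge\gamma\langle e_j-e_i,e_j\rangle.$$

The minimizer is therefore $p+e_j\in S$.

Given an estimator $\widehat\theta$, let $\widehat\chi=1$ exactly when $\|\widehat\theta-p\|\ge R/4$. Whenever this test is wrong, the estimation error is at least $R/4$. Now (13) completes the proof. ∎

### 4.5 Proof of Theorem 3

#### 4.5.1 Proof of part (a)

The lower bound is Theorem 2(b). For the upper bound, put

$$J=\lceil\tfrac12\log_2(2T)\rceil,\qquad n=\lfloor T/J\rfloor,\qquad\Lambda=C_2\log^{5/2}(2T),$$

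with $C_2$ a large constant. The noise level for $n$ queries is $\varepsilon_n=G/(\gamma\sqrt n)\le\sqrt{2J}\,\varepsilon$.

We maintain a candidate set $S$, initially $K$, and write $R$ for its diameter.

- If $\Lambda\varepsilon\,w_T(S)\ge R^2$, stop and return any point of $S$.
- Otherwise, let $N$ be an $\eta$-net of $S$ with $\eta=2w_n(S)/\sqrt n$. Run Algorithm 1 for $n$ steps with the projection onto $N$, and replace $S$ by $S\cap B(\widehat\theta_n,R/4)$. If this set is empty, return any point.

Each round at least halves the diameter. The stopping rule holds once $R\le\varepsilon$, because $w_T(S)\ge0.8R$. Since $D\le\varepsilon\sqrt T$, there are at most $J$ rounds. If $\theta^*$ is never discarded, the final error is at most $\delta_T(\Lambda\varepsilon)$.

Consider a round that starts with $\theta^*\in S$. For $r\ge\eta$ we have $r\sqrt n>w_n(S)$. This forces $H_S(r)<n$, and so $r\sqrt{H_S(r)}\le w_n(S)$. Since $R/\eta\le\sqrt n$, Lemma 2 gives $w(N)\le Cw_n(S)\log(2T)$.

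Dropping the quadratic term in (3) shows that $k(\varepsilon_n)\varepsilon_n^2\le2\varepsilon_nw(N)$. Some $u\in N$ satisfies $f(u)-f(\theta^*)\le G\eta=2\gamma\varepsilon_nw_n(S)$. Because the procedure has not stopped, $R>0.8\Lambda\varepsilon$, and so $\varepsilon_n\le w_T(S)$. Theorem 1 and (1) now give

$$\mathbb E\|\widehat\theta_n-\theta^*\|^2\le C\varepsilon_nw_T(S)\log(2T)\le\frac{C\sqrt J\log(2T)}\Lambda\,R^2.$$

For large $C_2$, Markov's inequality bounds the probability of discarding $\theta^*$ in this round by $1/(10J)$. A union bound over the rounds finishes the proof. ∎

#### 4.5.2 Proof of part (b)

Write

$$V=\varepsilon\sup_{r\le r_*}r\sqrt{H(r)\wedge T},\qquad I=\varepsilon\int_0^{r_*}\sqrt{H(r)\wedge T}\,dr.$$

Since $H$ is nonincreasing, $H(r)\ge r_*^2/\varepsilon^2$ for $r<r_*$, and $H(r)\le r_*^2/\varepsilon^2$ for $r>r_*$. Also $r_*\le2D\le\varepsilon\sqrt T$. It follows that

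$$r_*^2\le V\le I.$$

Moreover $H(r)\ge\log2$ for $r\le D$, so $r_*\ge0.8\min\{D,\varepsilon\}$.

To compare $I$ with $V$, split the integral at $r_*/\sqrt T$. This gives $I\le\varepsilon r_*+V\log\sqrt T$. As $H(r)\ge\log 2$ for $r<r_*$, we have $V\ge0.8\,\varepsilon r_*$. Hence $I\le CV\log(2T)$.

*Lower bound.* Choose $r\le r_*$ with $\varepsilon r\sqrt{H(r)\wedge T}\ge V/2$. A packing that attains $H(r)$, together with its center, has diameter at most $R:=\min\{D,2\sqrt V\}$. By Lemma 3(ii), it lies in a set $S\subset K$ of diameter $R$, and then $\varepsilon w_T(S)\ge R^2/8$.

Shrink $S$ by the factor $1/2048$, using Lemma 3(i). Both $w_T$ and the diameter scale linearly, so the new set satisfies the hypothesis of Theorem 2(b). Hence $\mathfrak M_T\ge cR^2$.

*Upper bound.* The bound $D^2$ is trivial. It suffices when $D<\varepsilon$, since then $I\ge r_*^2\ge cD^2$. So assume $D\ge\varepsilon$, in which case $\varepsilon^2\le CI$.

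Let $N$ be an $\eta$-net of $K$ with $\eta=2I/(\varepsilon\sqrt T)$. For $\eta\le r\le r_*$ we have $\varepsilon r\sqrt T>V$, and so $H(r)<T$. In Lemma 2, the terms with $r_i\le r_*$ therefore sum to at most $2I/\varepsilon$. The remaining terms sum to at most $8rr_*/\varepsilon$. Thus

$$w(N\cap B(x,r))\le C(I+rr_*)/\varepsilon,$$

and (10) gives $k(\varepsilon)\varepsilon^2\le CI$. Some $u\in N$ satisfies $f(u)-f(\theta^*)\le G\eta=2\gamma I$. Theorem 1 and (1) give $\mathfrak M_T\le CI$. ∎

#### 4.5.3 Proof of part (c)

The upper bound is Corollary 1. For the lower bound, choose $S\subset K$ with diameter $R\ge\delta(\varepsilon)/2$ and $\varepsilon w(S)\ge R^2$. The assumption on $\delta(\varepsilon)$ gives

$$w(S)/R\ge R/\varepsilon\ge8\sqrt{2\log(100T)}.$$

Shrink $S$ by the factor $1/8000$. This preserves the ratio of width to diameter, and the new set satisfies the hypotheses of Theorem 2(a). ∎

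### 4.6 Proof of Corollary 3

For part (a), define $p$ by $1/p=1/q-1/2$, and put $n=T/\log d$. Constants may depend on $q$. We first show that $H(r)\asymp r^{-p}\log d$ for $T^{-1/p}\le r\le1$.

Keeping the $s$ largest coordinates of a vector in $K$ changes it by at most $s^{-1/p}$. Take $s=\lceil(8/r)^p\rceil$ and cover the $s$-sparse part of the unit ball to accuracy $r/8$. This gives the upper bound, which remains valid for $r\le4$; for larger $r$ we have $H(r)=0$.

For the lower bound, take $s=\lfloor r^{-p}\rfloor\le\sqrt d$. The vectors with $s$ nonzero entries equal to $r/\sqrt s$ belong to $K\cap B(0,r)$. By the Varshamov–Gilbert bound, at least $e^{cs\log d}$ of them have pairwise distances at least $r/\sqrt2$.

It follows that $r_*\asymp n^{-1/(p+2)}$, so that $r_*^2\asymp n^{-(1-q/2)}$. It also follows that

$$\varepsilon\sqrt{H(r)\wedge T}\asymp\min\{1,(nr^p)^{-1/2}\}\qquad(0<r\le1).$$

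We now distinguish three cases.

- If $q<1$, then $p<2$, and both sides of Theorem 3(b) are of order $r_*^2$.
- If $q>1$, then $p>2$, and both sides are of order $n^{-1/p}=n^{-(1-q/2)/q}$.
- If $q=1$, the lower bound is of order $r_*^2\asymp n^{-1/2}$. Corollary 1 matches it, since $\delta(\varepsilon)^2\le\varepsilon w(K)\le Cn^{-1/2}$.

For part (b), keeping the first coordinate of the observation and setting the others to zero has risk $O(1/T)$ in the sequence model. At $r=T^{-1/2}$, the Varshamov–Gilbert bound for the vertices of the cube gives $H(r)\ge cT$. Moreover $r\le r_*$, because $H(r)\ge\log2$. Theorem 3(b) yields $\mathfrak M_T\ge cT^{-1/2}$. Since $w(K)\le2$, Corollary 1 gives the matching upper bound. ∎

## 5 Discussion

We have shown that a Euclidean projection, or a more general proximal denoiser, is enough to exploit a nonconvex structure in strongly convex stochastic optimization. The minimax error is governed by a comparison between the width and the squared diameter of subsets of the structure. This recovers the estimation rate for sparse and low-rank models, and gives a strictly slower rate for some larger classes.

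The results have limits. In general, Theorem 3 leaves logarithmic gaps, and its constant-factor form (c) requires $d\le T$ and an effective dimension of at least order $\log T$. The algorithm needs $\gamma$ and $G$, and for non-smooth losses it makes quadratically many denoiser calls. It also needs exact projections. It would be of interest to know whether constant-factor approximate projections suffice, since they are available for several structures whose exact projection is intractable.

## Appendix A. Proofs of the geometric lemmas

### A.1 Proof of Lemma 1

For each integer $i\ge1$ such that $S\cap B(x,i\tau)$ is nonempty, the maximum of $\langle\xi,u-x\rangle$ over this set is an $i\tau$-Lipschitz function of $\xi$. Its mean is at most $\alpha+\beta i\tau$. By Gaussian concentration and a union bound, with probability at least $1-\sum_ie^{-y-i}\ge1-e^{-y}$, each of these maxima is at most

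$$\alpha+i\tau\big(\beta+\sqrt{2(y+i)}\big).$$

Given $u\in S$, write $\|u-x\|=b\tau$ and take $i=\lfloor b\rfloor+1$. The objective at $u$ is then at most

$$2\tau\alpha+\tau^2\Big[2(b+1)\big(\beta+\sqrt{2y}+\sqrt{2(b+1)}\big)-b^2\Big].$$

The bracket is at most $C(\beta^2+y+1)$ for all $b\ge0$. ∎

### A.2 Proof of Lemma 2

Let $E=N\cap B(x,r)$. If $E$ has at most one point, there is nothing to prove. Otherwise $2r>\eta$, and the least $J$ with $r_J\ge2r$ satisfies $r_J<4r$. Fix $y_J\in E$, so that $E\subset B(y_J,r_J)$. Write $H_i=H_S(r_i)$.

For $y\in S$, a maximal $r_{i-1}$-separated subset of $S\cap B(y,r_i)$ has at most $e^{H_i}$ points, and covers that set to accuracy $r_{i-1}$. Applying this repeatedly, we assign to each $u\in E$ a chain $y_J,y_{J-1},\dots,y_{-1}$ with $\|u-y_j\|\le r_j$ and $\|y_{j-1}-y_j\|\le r_j$.

For $0\le j\le J$, the increment $y_{j-1}-y_j$ takes at most $\exp(\sum_{i=j}^JH_i)$ values. A ball of radius $r_{-1}=\eta/2$ contains at most one point of $N$, so $u-y_{-1}$ takes at most $\exp(\sum_{i=0}^JH_i)$ values. The Gaussian maximal inequality gives

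$$w(E)\le\sum_{j=-1}^Jr_j\Big(2\sum_{i=j\vee0}^JH_i\Big)^{1/2}\le\sqrt2\sum_{i=0}^J\sqrt{H_i}\sum_{j=-1}^ir_j\le3\sum_{i=0}^Jr_i\sqrt{H_i}.\qquad∎$$

### A.3 Proof of Lemma 3

If $o$ is the center of $K$, then $o+a(S-o)\subset K$. Applying this map to a packing and its center shows that $H_K(ar)\ge H_K(r)$. This proves (i).

For (ii), take a continuous path in $K$ that starts in $S$ and visits two points at distance $D$. Such a path exists because every point of $K$ is joined to $o$. The diameter of the union of $S$ and an initial segment of the path varies continuously from $\operatorname{diam}S$ to $D$, so it takes the value $R$. ∎
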